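# The Distribution of Lasso-OLS and Other Post-Selection Treatment Effect Estimators for Clustered RCTs Without Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Analysts of randomized trials often choose covariates after seeing the outcomes, refit by least squares, and report the usual standard error. This article derives the asymptotic distribution of the resulting treatment effect estimator without sparsity, linearity, or eigenvalue conditions. The candidate covariates are fixed and arbitrary, and the number selected can be proportional to the number of clusters, $m$. The result covers the Lasso-OLS hybrid and every rule that selects covariates from blinded or treatment-adjusted outcomes. The estimator is pulled toward the treatment effect used during selection, by a fraction equal to the search degrees of freedom divided by the residual degrees of freedom. The remaining error is normal with the usual standard error. Under constant effects, conventional inference after choosing $k$ of $v$ covariates, with treatment unpenalized, is therefore valid when $k\log(ev/k)=o(m)$, and this range is sharp. Beyond it, a one-line correction restores coverage. The theory assumes small variation in effects across clusters and a normal component in the outcomes, which the analyst can add.

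## 1. Introduction

Clustered randomized controlled trials (RCTs) often have about as many baseline covariates as clusters. Adjusting for the right ones can improve precision considerably, but they are hard to name in advance. Schochet[1] proposed pre-specifying a selection process instead. A lasso is fit to cluster means pooled over the research groups, and the average treatment effect (ATE) is then estimated by weighted least squares (WLS) with the selected covariates. His theory concerns the first stage with a fixed number of candidates. He left open the case of many candidates, and the distribution of the second stage estimator once selection is taken into account.

The second question decides whether the reported precision can be believed. Screening can make useless covariates look predictive,[2] and post-selection estimators can have irregular distributions.[3] Refitting is also discontinuous in the data, which rules out the usual tools for analyzing large lasso models. A recent review of covariate adjustment in small trials found no formal study of post-selection estimators when sparsity fails.[4]

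This article answers the question for trials in which treatment effects vary little across clusters. Let $\beta$ be the ATE, $\hat\beta$ the refitted estimator, and $s$ its conventional standard error. Let $\hat b$ be the treatment coefficient in the selection stage, which is zero if selection is blind to treatment status. Under constant effects, we prove that

$$\frac{\hat\beta-\{(1-\kappa)\beta+\kappa\hat b\}}{s}\xrightarrow{d}N(0,1).$$

Here $\kappa$ is the realized value of Tibshirani's search degrees of freedom,[5] divided by the residual degrees of freedom. There are four consequences.

1. With treatment unpenalized, conventional intervals are valid if $k\log(ev/k)=o(m)$, where $k$ of $v$ covariates are selected. They can fail when this quantity is any fixed fraction of $m$.
2. Blinded selection gives correct Type 1 errors but shrinks the estimate by the factor $1-\kappa$. Simulations under a zero ATE cannot reveal this.
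3. The Lasso-OLS t-statistic with treatment unpenalized has an explicit variance, which exceeds $1+2\kappa$ under equal weights whenever $\kappa\ne0$.
4. One can estimate $\kappa$ from a single run of the selection rule. This gives valid intervals without sample splitting.

The article contributes to two literatures. The first concerns covariate adjustment in experiments. Belloni et al.[6] and Bloniarz et al.[7] justify full-sample lasso methods under eigenvalue conditions and a sparsity level of $o(\sqrt m/\log v)$. Wager et al.[8] reach $o(m/\log v)$ using normally distributed covariates or sample splitting. Lei and Ding[9] and Lu et al.[10] allow many covariates but no selection. Most of these studies permit effect heterogeneity of any size, which we do not. Permutation tests after blinded selection are exact under the sharp null hypothesis,[11,12] but that fact does not describe the estimator when the treatment works.

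The second literature concerns inference after the lasso. Zhao et al.[13] justify conventional intervals when the selected set is asymptotically nonrandom, and Lee et al.[14] condition on that set. Both target a coefficient in the selected model rather than the ATE. Closest to our work are the degrees of freedom corrections of Bellec and Zhang[15] and Celentano et al.,[16] which treat convex penalized estimators with normal designs. Our correction has the same form. It applies, however, to discontinuous refits and fixed covariates, because normality comes from the random assignment.

The idea of the proof is to condition on the outcomes seen by the selection rule. This fixes the selected model, however it was chosen, and leaves the treatment allocation only slightly tilted. The tilt produces $\kappa$. The main difficulty is that estimating $\hat b$ places an exact linear constraint on the allocation. We handle it with a local limit theorem at exponentially fine resolution, based on the fact that lasso residuals cannot concentrate near a lattice.

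Section 2 defines the estimators. Section 3 gives their distribution and Section 4 discusses inference. Section 5 presents an example and Section 6 concludes.

## 2. Two-Stage Estimators for Clustered RCTs

Of $m$ clusters, $mp$ are randomized to treatment. Let $T$ be the vector of treatment indicators, $\tilde T=T-p\mathbf 1$, and $q=p(1-p)$. Cluster $j$ has weight $w_j$, with $\sum_jw_j=m$ and $W=\operatorname{diag}(w_j)$. The cluster means of the candidate covariates form a fixed $m\times v$ matrix $X$ with columns $X_l$. All quantities can change with $m$. Non-clustered trials are the case of one individual per cluster.

Assuming no interference between clusters, we write the mean potential outcomes as

$$\bar Y_j(t)=\mu_j+(t-p)\tau_j+\sigma_jg_j,\qquad t\in\{0,1\}.\tag{1}$$

The $\mu_j$ and $\tau_j$ are fixed numbers with no assumed relation to $X$. The $g_j$ are independent standard normal variables, independent of $T$. We observe $y_j=\bar Y_j(T_j)$, and the ATE is $\beta=m^{-1}\sum_jw_j\tau_j$.

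The last term in (1) has two readings. It can be a cluster random effect, which need account for only a small fixed share of the outcome variance. Or it can be noise that the analyst adds to the cluster means. Under the second reading the analysis is fully design-based, and the original potential outcomes can be any fixed continuous, binary, or discrete values.

The first stage obtains $\hat b$ by minimizing

$$\tfrac12\|W^{1/2}(y-\alpha\mathbf 1-b\tilde T-X\gamma)\|^2+\lambda\|\gamma\|_1+\lambda_T|b|+\zeta b\tag{2}$$

over $(\alpha,b,\gamma)$, for nonrandom penalties $\lambda\in(0,\infty]$ and $\lambda_T\in[0,\infty]$. The independent variable $\zeta\sim N(0,\omega^2)$ is a tie-breaker, and $\omega$ can be exponentially small in $m$. Section 3.3 shows when it can be omitted.

For a response vector $z$, consider the lasso of $z$ on $\mathbf 1$ and $X$ alone. Let $r(z)$ be $W$ times its residual vector. We take its selected set to be $\mathcal E(z)=\{l:|X_l'r(z)|=\lambda\}$. For almost every $z$, this set gives the same refit as the support of any lasso solution.[17] For a set $S$, with $Z=[\mathbf 1\ X_S]$, define

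$$M_S=W-WZ(Z'WZ)^+Z'W,\qquad M(z)=M_{\mathcal E(z)}.$$

The second stage applies a measurable selection rule $\mathcal S$ to the adjusted outcomes $\hat z=y-\hat b\tilde T$. The rule may use $X$ in any way, but has no other access to $T$ or $g$. We then regress $y$ on an intercept, $T$, and the selected covariates by WLS. With $Q(z)=M_{\mathcal S(z)}$ and $e(z)=Q(z)z$, the ATE estimator and its standard error are

$$\hat\beta=\hat b+\frac{T'e}{T'QT},\qquad s=\frac{\|e\|}{\sqrt q\,\operatorname{tr}Q}.\tag{3}$$

In such statistics, $r$, $e$, and $Q$ are evaluated at $\hat z$. Three cases are of particular interest.

- *Lasso-OLS:* $\mathcal S=\mathcal E$. Schochet[1] penalizes the treatment indicator, while $\lambda_T=0$ forces it into the model.
- *Blinded selection:* $\lambda_T=\infty$, so $\hat z=y$. The rule can be a cross-validated lasso, stepwise regression, or best subset search. Schochet's cross-validated selection is of this type whenever the treatment indicator stays out of its lasso fits.
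- *Selection after removing the group difference:* $\lambda=\infty$ and $\lambda_T=0$, again with any rule.

## 3. Distribution of the Post-Selection Estimator

### 3.1. The search fraction

Define

$$\kappa=1-\frac1{\operatorname{tr}Q}\sum_j\frac{g_je_j}{\sigma_j},\qquad B=\frac1{\operatorname{tr}Q}\sum_j(\tau_j-\beta)\frac{g_je_j}{\sigma_j}.\tag{4}$$

We call $\kappa$ the search fraction. To interpret it, take equal weights and variances, and let the response be $z=\mu+\sigma g$. If $P$ projects onto the intercept and $k$ linearly independent selected covariates, then $\operatorname{tr}Q=m-k-1$ and

$$E(\kappa\operatorname{tr}Q)=\sigma^{-2}\sum_j\operatorname{Cov}\{(Pz)_j,z_j\}-E(k+1).$$

This is the definition of search degrees of freedom.[5] It was introduced to study prediction error, and Mikkelsen and Hansen[18] analyze it for Lasso-OLS. The term $B$ vanishes under constant effects.

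### 3.2. Asymptotic distribution

We describe the limit using reference outcomes $z\sim N(\mu,\Sigma)$, where $\Sigma=\operatorname{diag}(\sigma_j^2)$. Under constant effects, these are the control outcomes up to a common shift. Let

$$d=E\operatorname{tr}M(z),\qquad \beta_L=\frac1d\sum_j\tau_jE M_{jj}(z),\qquad s_L(z)=\frac{\|r(z)\|}{\sqrt q\,d}.$$

Given $z$, let $(Z_1,Z_2)$ be standard bivariate normal with correlation $\rho=r'e/(\|r\|\|e\|)$, evaluated at $z$. Write $\operatorname{soft}(x,c)=\operatorname{sgn}(x)(|x|-c)_+$ and set

$$b^*=\operatorname{soft}\{\beta_L+s_L(z)Z_1,\ \lambda_T/(qd)\}.$$

The following result is proved in Appendix A.

**Theorem 1.** Assume (1) and the following conditions as $m\to\infty$:

(C1) $T$ is uniform over the allocations with $mp$ treated clusters, and $p$ is bounded away from 0 and 1.

(C2) The $w_j$ and $\sigma_j$ are bounded away from 0 and $\infty$, and $\|\mu\|^2=O(m)$.

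(C3) $\eta=\max_j|\tau_j-\beta|+\min(|\beta|,\lambda_T/m)=o(m^{-1/4})$.

(C4) For some $c_*>0$, each of $\operatorname{rank}M(z)$, $\operatorname{tr}Q(z)$, and $\|e(z)\|^2$ is at least $c_*m$ with probability tending to 1. Also, $\max_j\{|r_j(z)|+|e_j(z)|\}=o_p(\sqrt m)$.

Then there is $c_0>0$, depending only on the constants in these conditions, such that for $e^{-c_0m}\le\omega\le1$, the estimate $\hat b$ exists and is unique with probability tending to 1, and

$$\Pi=\frac{\hat\beta-\beta-\kappa(\hat b-\beta)-B}{s}\xrightarrow{d}N(0,1).\tag{5}$$

More generally, for any uniformly bounded measurable functions $F_m$ that are uniformly Lipschitz in their last two arguments,

$$E\,F_m(\hat z,\sqrt m\,\hat b,\Pi)-E\,F_m(z,\sqrt m\,b^*,Z_2)\to0.\tag{6}$$

Finally,

$$\frac{T'QT}{q\operatorname{tr}Q}\xrightarrow{p}1,\qquad \frac{\sum_jT_je_j^2}{\|e\|^2}-p\xrightarrow{p}0.\tag{7}$$

*Remark 1.* Condition (C4) is the only condition involving $X$, $v$, $\lambda$, or $\mathcal S$. It says that the fits do not nearly saturate the data and that no single residual dominates. It can be examined using the fitted models. The selected set need not stabilize, and $\kappa$ need not converge.

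*Remark 2.* Condition (C3) allows effects to vary across clusters by much more than the standard error, which has order $m^{-1/2}$. It does not restrict $\beta$ when $\lambda_T=o(m^{3/4})$. For pre-specified covariates, $B$ is to first order $\sum_j(\tau_j-\beta)Q_{jj}/\operatorname{tr}Q$, the pooled analogue of the leverage bias in Lei and Ding.[9]

*Remark 3.* No continuity in $z$ is required in (6). Thus (5) also holds conditionally on any event concerning the selected model whose probability stays away from zero. The form of $b^*$ parallels the fixed-dimension limit of Knight and Fu.[19]

*Remark 4.* By (7), the design-based variance estimator in equation (4) of Schochet[1] equals $s^2\{\operatorname{tr}Q/(m-k)\}\{1+o_p(1)\}$ when $k$ linearly independent covariates are selected (Appendix C). It is therefore equivalent to $s^2$ if the weights are equal or $k=o_p(m)$.

*Remark 5.* Theorem 1 also covers a second stage run on individual data, provided that deviations from cluster means are unaffected by treatment and have weighted sum of squares $O(m)$. In that case, $e$ contains the cluster totals of the weighted residuals, and $Q$ is the individual-level version of $M_S$ summed over the rows and columns of each cluster. Apart from (3) and (C4), the proof uses only that these are functions of $\hat z$ with $\mathbf 1'e=0$, $Q\mathbf 1=0$, $0\preceq Q\preceq W$, and $\|e\|^2=O(m)$ with probability tending to 1.

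### 3.3. Removing the tie-breaker

The tie-breaker has no role under blinded selection. Otherwise, it prevents a contrived rule from decoding $T$ from the exact first-order condition for $\hat b$. The next result, proved in Appendix B, removes it for Lasso-OLS. We say that selection has *complexity at most* $\ell$ if $P\{|\mathcal S(z)|\le\bar k\}\to1$ for nonrandom $1\le\bar k\le v$, and $\ell=\bar k\log(ev/\bar k)$.

**Theorem 2.** Assume (C1)-(C4) and $\mathcal S=\mathcal E$. There is $c_1>0$, depending only on the constants in these conditions, for which the following holds. If selection has complexity at most $\ell\le c_1m$, then with probability tending to 1, the ordinary lasso ($\zeta=0$) and the lasso with $\omega=e^{-c_0m}$ select the same covariates, give the same $\hat\beta$, and give values of $\hat b$ within $e^{-c_0m}$ of each other.

In this range, (5), (7), and the corollaries below apply to the ordinary Lasso-OLS estimator. The range includes models of size proportional to $m$.

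## 4. Inference for the ATE

The results in this section are proved in Appendix C. The first shows when selection can be ignored.

**Corollary 1.** Under the conditions of Theorem 1, suppose selection has complexity at most $\ell$, with $\ell=o(m)$ and $\eta\sqrt\ell\to0$. Then $(\hat\beta-\beta)/s\xrightarrow{d}N(0,1)$.

Under constant effects with treatment unpenalized, $\eta=0$ and the requirement is just $\ell=o(m)$. If instead $\lambda_T$ has the customary order $\sqrt{m\log v}$, then $\ell\log v=o(m)$ suffices. The next result describes larger searches.

**Corollary 2.** Under the conditions of Theorem 1, suppose $\max_j|\tau_j-\beta|=o(m^{-1/2})$.

(a) For any blinded rule, $\{\hat\beta-(1-\kappa)\beta\}/s\xrightarrow{d}N(0,1)$.

(b) For Lasso-OLS with $\lambda_T=0$,

$$\frac{\hat\beta-\beta}{s\sqrt V}\xrightarrow{d}N(0,1),\qquad V=\frac{\|e+\kappa r\|^2}{\|e\|^2}.$$

With equal weights, $V=1+2\kappa+\kappa^2\|r\|^2/\|e\|^2$.

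Thus the same search appears as attenuation when treatment is left out of the lasso, and as unreported variance when it is forced in.

Both problems can be corrected by estimating $\kappa$. We use data perturbation, as Breiman[20] and Ye[21] did for prediction error. Before the first stage, the analyst adds $\varepsilon g_j^\circ$ to each cluster mean, where the $g_j^\circ$ are independent standard normal draws hidden from the selection rule. Then $\sigma_jg_j$ in (1) is the sum of this noise and any normal component already present.

**Corollary 3.** Under the conditions of Corollary 2, let $\varepsilon\ge m^{-1/4}$ and

$$\hat\kappa=1-\frac{\sum_jg_j^\circ e_j}{\varepsilon\operatorname{tr}Q}.$$

Let $z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile. For every rule $\mathcal S$, the set of $\beta_0$ satisfying $|\hat\beta-\beta_0-\hat\kappa(\hat b-\beta_0)|\le z_{\alpha/2}s$ has asymptotic coverage $1-\alpha$. When $\hat\kappa\ne1$, this set is the interval

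$$\hat b+\frac{\hat\beta-\hat b}{1-\hat\kappa}\ \pm\ z_{\alpha/2}\frac{s}{|1-\hat\kappa|}.\tag{8}$$

If the outcomes already have a normal component satisfying (C2), the added noise can vanish with $m$. Otherwise, any fixed $\varepsilon>0$ satisfies the condition on $\sigma_j$, and (8) is a design-based interval.

Equation (8) also identifies what a selection rule should minimize. With equal weights, $s^2/(1-\kappa)^2=\|e\|^2/\{q(m-\mathrm{df})^2\}$, where $\mathrm{df}=k+1+\kappa\operatorname{tr}Q$. Precision is therefore governed by the generalized cross-validation score, with the search counted in the degrees of freedom.

## 5. Example

The following example shows that Corollary 1 is sharp and indicates the size of the distortions. Take equal weights, constant effects, $\mu=0$, and $\sigma_j=1$. Let $X$ have orthonormal columns orthogonal to $\mathbf 1$, with $v/m\to\delta\in(0,1]$. Let $\mathcal S=\mathcal E$ and fix $\lambda$. None of the covariates is predictive.

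The lasso selects $l$ when $|X_l'z|\ge\lambda$, and these scores are independent standard normal variables. Let $\phi$ and $\Phi$ be the normal density and distribution function, and put $k_0=2\delta\Phi(-\lambda)$. The law of large numbers gives

$$\frac km\to k_0,\qquad \frac{\|e\|^2}m\to1-k_0-2\delta\lambda\phi(\lambda),\qquad \frac{\|r\|^2-\|e\|^2}m\to\lambda^2k_0.$$

Since $z'e=\|e\|^2$, we obtain $\kappa\to2\delta\lambda\phi(\lambda)/(1-k_0)>0$, in agreement with the known degrees of freedom for hard thresholding.[5] Each fitted value is $\bar z$ plus a combination of independent symmetric thresholded scores, with squared coefficients summing to at most 1. The residuals thus have bounded fourth moments, and (C4) holds.

Now take $\bar k=v$, so that $\ell=v$. For every sufficiently small $\delta>0$, Theorem 2 and Corollary 2 show that the ordinary Lasso-OLS test with $\lambda_T=0$ has limiting size above its nominal level. Hence $\ell=o(m)$ cannot be weakened to $\ell\le cm$ for any $c>0$.

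Table 1 evaluates these formulas for larger $\delta$, with the tie-breaker retained. With as many candidates as clusters and 5 percent selected, the reported standard error is 11 percent below that of the unadjusted estimator. With treatment forced in, the true standard deviation is 11 percent above it. With blinded selection, the estimate is attenuated by 24 percent.

## 6. Conclusions

This article found the asymptotic distribution of ATE estimators refitted after covariate selection, with no sparsity assumption and no model for the covariates. Under constant effects, selection matters through one number, the search fraction. It can be ignored when $k\log(ev/k)=o(m)$ and treatment is unpenalized, and it can be estimated otherwise. A protocol that pre-specifies a selection process can also pre-specify the interval (8). A fall in the conventional standard error after selection is not, by itself, evidence of greater precision.

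The results do not cover effect heterogeneity of constant order. Nor do they cover rules that use treatment labels beyond $\hat b$, such as tuning $\lambda$ in (2) by cross-validation while the treatment indicator is active. Accuracy with few clusters, and the best choice of $\varepsilon$, remain to be studied.

**Table 1.** Limiting values for the example in Section 5.

| $\lambda$ | $v/m$ | $k/m$ | $\kappa$ | Reported standard error† | True standard deviation†, ‡ | Type 1 error at the 5% level‡ |
|---|---|---|---|---|---|---|
| 1.960 | 0.5 | 0.025 | 0.12 | 0.95 | 1.06 | 0.080 |
| 1.960 | 1.0 | 0.050 | 0.24 | 0.89 | 1.11 | 0.116 |
| 1.645 | 0.5 | 0.050 | 0.18 | 0.93 | 1.10 | 0.097 |
| 1.645 | 1.0 | 0.100 | 0.38 | 0.83 | 1.17 | 0.162 |

† Relative to the unadjusted difference in means.

‡ For $\lambda_T=0$. Under blinded selection, the Type 1 error is 0.05 and the estimate is centered at $(1-\kappa)\beta$.

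# Appendix A. Proof of Theorem 1

Throughout, $c$ and $C$ are positive constants depending only on those in (C1), (C2), and (C4), and $\circ$ is the elementwise product. Stochastic orders refer to $z\sim N(\mu,\Sigma)$, and $\psi=\Sigma^{-1}(z-\mu)$.

We use the following lasso facts.[17] The map $r$ is the gradient of the convex optimal value function. It is Lipschitz with constant $\max_jw_j$, and satisfies $r(0)=0$ and $\mathbf 1'r=0$. Almost every $z$ is *regular*, meaning that $r$ is affine near $z$ with Jacobian $M(z)$.

For nonrandom $u$, Stein's identity and the Gaussian Poincaré inequality give

$$(u\circ\psi)'r=\sum_ju_jEM_{jj}+O_p\big(\sqrt m\max_j|u_j|\big),\tag{A.1}$$

because the gradient of the left side is $\Sigma^{-1}(u\circ r)+M(u\circ\psi)$. Theorem 2.1 of Bellec and Zhang[22] states that $E(g'f-\operatorname{div}f)^2=E\|f\|^2+E\operatorname{tr}\{(\nabla f)^2\}$ for Lipschitz $f$ and standard normal $g$. Applying it to $f(g)=\Sigma^{-1/2}r(\mu+\Sigma^{1/2}g)$, and using (A.1) with $u=\mathbf 1$, yields

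$$\psi'r=d+O_p(\sqrt m),\qquad\operatorname{tr}M=d+O_p(\sqrt m).\tag{A.2}$$

By (C4), $cm\le d\le m$. By (A.2) and Cauchy-Schwarz, $\|r\|\ge c\sqrt m$ with probability tending to 1. Let $G$ be the set of regular $z$ satisfying this bound, $\|z\|\le C\sqrt m$, and the three lower bounds in (C4). Then $P(z\in G)\to1$.

We first describe the allocation given outcomes adjusted by a nonrandom amount.

**Lemma A.1.** Let $b$ be nonrandom, let $u=\tau-b\mathbf 1$, and suppose $\max_j|u_j|=o(m^{-1/4})$. Put $z_b=y-b\tilde T$. The total variation distance between the law of $z_b$ and $N(\mu,\Sigma)$ tends to 0. Given $z_b=z$, the vector $T$ is distributed as independent Bernoulli$(a_j)$ variables conditioned on $\mathbf 1'T=mp$, where

$$\begin{gathered}\max_j|a_j-p|=o_p(1),\qquad\|a-p\mathbf 1\|=o_p(m^{1/4}),\\ \|a-p\mathbf 1-q\,u\circ\psi\|=o_p(1),\qquad\mathbf 1'a-mp=o_p(\sqrt m).\end{gathered}\tag{A.3}$$

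*Proof.* We have $z_b=\mu+\Sigma^{1/2}g+u\circ\tilde T$. One plus the chi-square divergence of this mixture from $N(\mu,\Sigma)$ equals $E\exp(\sum_ju_j^2\tilde T_j\tilde T_j^\dagger/\sigma_j^2)$, where $\tilde T^\dagger$ is an independent copy of $\tilde T$.

Sampling indicators are negatively associated.[23] Separating positive and negative coefficients by Cauchy-Schwarz and applying Hoeffding's lemma therefore gives $E\exp(x'\tilde T)\le\exp(\|x\|^2/4)$. The divergence is thus at most $\exp(C\sum_ju_j^4)-1\to0$.

Bayes' rule gives the conditional law, with

$$\operatorname{logit}a_j=\operatorname{logit}p+u_j\psi_j-(1-2p)u_j^2/(2\sigma_j^2).$$

Hence $a_j=p+qu_j\psi_j+O\{u_j^2(1+\psi_j^2)\}$. This implies (A.3), since the $\psi_j$ are independent centered normal variables with bounded variances. ∎

Next we show that lasso residuals stay away from every lattice. For a set $I$ of clusters, define

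$$D_I(\alpha,\theta)=\sum_{j\in I}\{1-\cos(\alpha+\theta r_j)\},$$

$$\Xi_I(K)=m\iint_{|\alpha|\le\pi,\ m(\alpha^2+\theta^2)\ge K^2}\exp\{-qD_I(\alpha,\theta)/4-\omega^2\theta^2/2\}\,d\theta\,d\alpha.$$

**Lemma A.2.** There is $c_0>0$ such that, if $e^{-c_0m}\le\omega\le1$ and $I$ is nonrandom with $|I^c|\le c_*m/4$, then $E\{1_G\,\Xi_I(K)\}\le Ce^{-cK^2}+o(1)$ for all $K\ge0$.

*Proof.* We first find $c_2>0$ such that, for all $\alpha$ and all $\theta\ne0$,

$$P\{z\in G,\ D_I(\alpha,\theta)\le c_2m\min(\theta^2,1)\}\le e^{-m}.\tag{A.4}$$

For $0<\epsilon<1$, let $\Lambda$ be the set of real $x$ for which $\alpha+\theta x$ is within $\epsilon\min(|\theta|,1)$ of $2\pi\mathbb Z$. It consists of intervals of length $2\epsilon\min(1,1/|\theta|)$ with period $2\pi/|\theta|$, so $\int_\Lambda e^{-x^2}dx\le C\epsilon$.

Each $j\in I$ with $r_j\notin\Lambda$ contributes at least $\epsilon^2\min(\theta^2,1)/5$ to $D_I$. Take $c_2=c_*\epsilon^2/20$. On the event in (A.4), the set $R=\{j:r_j\in\Lambda\}$ then omits at most $c_*m/2$ clusters.

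The matrix $W^{-1/2}MW^{-1/2}$ is an orthogonal projection of rank at least $c_*m$. Its range therefore contains a subspace of dimension $n=\lceil c_*m/2\rceil$ supported on $R$. Its principal submatrix on $R$ has at least $n$ unit eigenvalues, so the principal minors of order $n$ of that submatrix sum to at least 1. Consequently, some $J\subset R$ with $|J|=n$ has $\det M_{JJ}\ge C^{-m}$.

Fix $J$ and the coordinates of $z$ outside $J$. The map $z_J\mapsto r_J(z)$ is the gradient of a convex function, so the preimage of each point is convex. It is thus injective on the regular points where $M_{JJ}$ is nonsingular. On the event considered, its value lies in $\Lambda^n\cap\{x:\|x\|^2\le Cm\}$. This set has volume at most

$$e^{Cm}\Big(\int_\Lambda e^{-x^2}dx\Big)^n\le e^{Cm}(C\epsilon)^n.$$

The density of $z_J$ is at most $C^n$. Changing variables and summing over the at most $2^m$ choices of $J$ bounds the probability in (A.4) by $C^m\epsilon^n$. A small fixed $\epsilon$ proves (A.4).

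Next, the elementary inequality

$$1-\cos(x+x')\ge\tfrac12(1-\cos x)-\tfrac12x'^2\tag{A.5}$$

gives $D_I\ge cm\alpha^2-Cm\theta^2$ on $G$ for $|\alpha|\le\pi$. Thus, on $G$ and outside the event in (A.4), we have $D_I\ge cm(\alpha^2+\theta^2)$ if $|\theta|\le1$, and $D_I\ge c_2m$ otherwise. Integrating gives

$$E\{1_G\,\Xi_I(K)\}\le Ce^{-cK^2}+Cm\,e^{-c_3m}/\omega$$

for some $c_3>0$. Take $c_0=c_3/2$. ∎

We can now state the local limit theorem. In the setting of Lemma A.1, let $P^\circ$ be the independent Bernoulli$(a_j)$ law, and let $\phi_\omega$ be the $N(0,\omega^2)$ density. For a nonrandom sequence $t$ and a function $f$ of $T$, write

$$\langle f\rangle=\sqrt m\,E\{f\,\phi_\omega(T'r-t)\mid z_b=z\},\qquad N=\frac{(T-a)'e}{\sqrt q\,\|e\|},\qquad x=\frac{t-a'r}{\sqrt q\,\|r\|}.$$

**Theorem A.1.** Suppose $e^{-c_0m}\le\omega\le1$.

(i) Uniformly over functions $f$ that are bounded by 1 and 1-Lipschitz,

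$$\langle f(N)\rangle=\frac{\sqrt m}{\sqrt q\,\|r\|}\,\phi(x)\,E\{f(Z_2)\mid Z_1=x,z\}+o_p(1).$$

(ii) If $R$ is a polynomial in $T$ of degree at most 2, with coefficients depending on $z$, then $\langle(R-E^\circ R)^2\rangle=O_p(1)\operatorname{Var}^\circ R$.

*Proof.* Fourier inversion gives

$$\langle e^{ihN}\rangle=\frac{\sqrt m}{(2\pi)^2P^\circ(\mathbf 1'T=mp)}\int_{-\pi}^{\pi}\!\int_{\mathbb R}E^\circ e^{ihN+i\alpha(\mathbf 1'T-mp)+i\theta(T'r-t)}\,e^{-\omega^2\theta^2/2}\,d\theta\,d\alpha.$$

Put $\alpha=\alpha_1/\sqrt{qm}$ and $\theta=\theta_1/(\sqrt q\|r\|)$. For bounded $(h,\alpha_1,\theta_1)$, the coefficient vector of $T$ in the exponent has bounded norm, and its largest entry is $o_p(1)$ by (C4). Expand the logarithm of each Bernoulli characteristic function, and use (A.3) and $\mathbf 1'r=\mathbf 1'e=0$. Uniformly on bounded sets, the expectation equals

$$\exp\{-i\theta_1x-(\alpha_1^2+\theta_1^2+2\rho h\theta_1+h^2)/2\}+o_p(1).$$

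For the rest of the integral, note that $|E^\circ e^{i\vartheta T_j}|\le\exp\{-a_j(1-a_j)(1-\cos\vartheta)\}$. With probability tending to 1, $a_j(1-a_j)\ge q/2$ for all $j$. By (A.5), for bounded $h$ the integral over $m(\alpha^2+\theta^2)\ge K^2$ is then at most a constant times $\Xi_I(K)/m$, with $I$ the set of all clusters. Lemma A.2 makes this negligible relative to $1/m$ as $K\to\infty$. The same calculation in $\alpha$ alone gives $\sqrt{2\pi qm}\,P^\circ(\mathbf 1'T=mp)\xrightarrow{p}1$.

Evaluating the Gaussian integral, we find

$$\langle e^{ihN}\rangle=\frac{\sqrt m}{\sqrt q\,\|r\|}\,\phi(x)\,e^{ih\rho x-(1-\rho^2)h^2/2}+o_p(1),$$

uniformly for bounded $h$. The measures with these limiting transforms have bounded mass and are uniformly tight over all $x$, all $\rho$, and $z\in G$. Lévy's continuity theorem, applied along subsequences, proves (i).

For (ii), split the clusters into a bounded number of blocks of size at most $c_*m/8$. Expand $R-E^\circ R$ in the orthogonal terms $T_i-a_i$ and $(T_i-a_i)(T_j-a_j)$, $i<j$. Group these into a bounded number of pieces, each depending on at most two blocks. The variances of the pieces sum to $\operatorname{Var}^\circ R$.

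For one piece, let $I$ be the complement of its blocks. Fourier inversion in the coordinates in $I$ gives

$$E^\circ\big[1\{\mathbf 1'T=mp\}\,\phi_\omega(T'r-t)\mid T_{I^c}\big]\le\Xi_I(0)/m.$$

Since $P^\circ(\mathbf 1'T=mp)$ has order $m^{-1/2}$, the value of $\langle\cdot\rangle$ at the squared piece is at most $C\,\Xi_I(0)$ times its variance. Lemma A.2 gives $\Xi_I(0)=O_p(1)$. Summing over the pieces and applying Cauchy-Schwarz proves (ii). ∎

**Proof of Theorem 1**

It suffices to consider $0\le F_m\le1$. We bound the first expectation in (6) from below, and then use the fact that both laws have total mass 1.

*Step 1: Change of variables.* This step follows the Kac-Rice device used for randomized convex programs by Tian Harris et al.[24] Let $U(b)=T'r(z_b)$. A value $b$ solves (2) exactly when $U(b)-\zeta\in\lambda_T\partial|b|$. The function $U$ is nonincreasing, and has slope $-T'M(z_b)T$ when $z_b$ is regular.

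For real $\xi$, put

$$b=\operatorname{soft}\{\xi,\lambda_T/(qd)\},\qquad t=qd(\xi-b),\qquad J_\xi=\begin{cases}T'M(z_b)T,&b\ne0,\\ qd,&b=0.\end{cases}$$

Then $t\in\lambda_T\partial|b|$. Given $(y,T)$, consider the $\xi$ for which $|\xi|\ne\lambda_T/(qd)$, $z_b$ is regular, and $J_\xi>0$. On this set, the map $\xi\mapsto U(b)-t$ is injective with slope $-J_\xi$. Further, if $\zeta=U(b)-t$, then $b$ is the unique value of $\hat b$.

Let $\Pi_b$ be the statistic in (5) computed with $b$ in place of $\hat b$. Integrating first over $\zeta$ gives

$$E\,F_m(\hat z,\sqrt m\,\hat b,\Pi)\ge\int E\big[F_m(z_b,\sqrt m\,b,\Pi_b)\,J_\xi\,\phi_\omega\{U(b)-t\}\big]\,d\xi.\tag{A.6}$$

*Step 2: The integrand.* Fix $K$, and take any nonrandom sequence with $|\xi-\beta_L|\le K/\sqrt m$. Since $\beta_L$ is a weighted average of the $\tau_j$, we have $|b-\beta|\le C\eta+K/\sqrt m$. By (C3), Lemma A.1 and Theorem A.1 apply.

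Because $Q\mathbf 1=0$, (A.3) gives

$$E^\circ T'QT=\sum_ja_j(1-a_j)Q_{jj}+(a-p\mathbf 1)'Q(a-p\mathbf 1)=q\operatorname{tr}Q+o_p(m^{3/4}).$$

Also $\operatorname{Var}^\circ(T'QT)\le Cm$, since $Q$ has bounded operator norm. The same statements hold for $M$. The statistic $\sum_jT_je_j^2$ has mean $p\|e\|^2+o_p(m)$ and variance $o_p(m^2)$ under $P^\circ$, by (C4). For fixed $\epsilon>0$, let $H$ be the event that

$$|T'QT-q\operatorname{tr}Q|\le m^{3/4},\quad|T'MT-q\operatorname{tr}M|\le m^{3/4},\quad\Big|\sum_jT_je_j^2-p\|e\|^2\Big|\le\epsilon m.$$

Theorem A.1(ii) and Chebyshev's inequality give $\langle1_{H^c}\rangle=o_p(1)$. On $H$, (A.2) gives $J_\xi=qd\{1+o_p(1)\}$.

By (3) and (4),

$$\Pi_b=\frac1{\sqrt q\,\|e\|}\Big\{\frac{q\operatorname{tr}Q}{T'QT}\,T'e-q\sum_j\frac{u_jg_je_j}{\sigma_j}\Big\}.$$

Now $g_j/\sigma_j=\psi_j-u_j\tilde T_j/\sigma_j^2$. Using (A.3) and $\mathbf 1'e=0$, we obtain

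$$q\sum_ju_jg_je_j/\sigma_j=a'e+o_p(\sqrt m),\qquad a'e=o_p(m^{3/4}).$$

Since $T'e=a'e+\sqrt q\|e\|N$, it follows that $\Pi_b=N\{1+O(m^{-1/4})\}+o_p(1)$, uniformly over allocations in $H$.

Similarly, (A.1) and (A.3) give $a'r=qd(\beta_L-b)+o_p(\sqrt m)$. Hence $x=x_\xi+o_p(1)$, where $x_\xi=(\xi-\beta_L)/s_L$. Theorem A.1(i), which also makes $N$ tight under $\langle\cdot\rangle$, now yields

$$\begin{aligned}&E\big[1_HF_m(z,\sqrt m\,b,\Pi_b)J_\xi\,\phi_\omega\{U(b)-t\}\mid z_b=z\big]\\&\qquad=s_L^{-1}\phi(x_\xi)\,E\{F_m(z,\sqrt m\,b,Z_2)\mid Z_1=x_\xi,z\}+o_p(\sqrt m).\end{aligned}\tag{A.7}$$

*Step 3: Integration.* The left side of (A.7) is nonnegative, and the leading term on the right is at most $C\sqrt m$ on $G$. By the total variation statement in Lemma A.1, the integrand in (A.6) is therefore at least the $N(\mu,\Sigma)$ expectation of $1_G$ times that leading term, minus $o(\sqrt m)$. The sequence $\xi$ was arbitrary, so this bound is uniform over $|\xi-\beta_L|\le K/\sqrt m$.

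Given $z$, the function $s_L^{-1}\phi(x_\xi)$ is the density of $\beta_L+s_LZ_1$ at $\xi$, and $s_L\le C/\sqrt m$ on $G$. Integrating over $\xi$ and then letting $K\to\infty$ gives

$$\liminf\big\{E\,F_m(\hat z,\sqrt m\,\hat b,\Pi)-E\,F_m(z,\sqrt m\,b^*,Z_2)\big\}\ge0.$$

The same bound for $1-F_m$ proves (6), and hence (5). Our lower bound counted only outcomes for which $\hat b$ is unique and $H$ holds at $\hat z$. Taking $F_m=1$ shows that these outcomes have probability tending to 1. This proves uniqueness and (7). ∎

# Appendix B. Proof of Theorem 2

If $\lambda_T=\infty$, the two problems coincide. If $\lambda=\infty$, nothing is selected and the claim is immediate. So assume both are finite. Note that $\ell\ge\max\{\bar k,\log(ev)\}$, and that there are at most $e^\ell$ sets of at most $\bar k$ covariates.

*Step 1: The allocation is far from every small model.* We claim that, with probability tending to 1,

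$$\operatorname{dist}\{T,\operatorname{span}(\mathbf 1,X_A)\}\ge\epsilon\sqrt m\quad\text{for all }|A|\le\bar k+1,\tag{B.1}$$

for a constant $\epsilon>0$. There are at most $e^{2\ell}$ such spans, each of dimension at most $3\ell$. The ball of radius $\sqrt m$ in each has an $\epsilon\sqrt m$-net with at most $(3/\epsilon)^{3\ell}$ points.

If (B.1) fails, $T$ is within $2\epsilon\sqrt m$ of a net point. Two binary vectors this close to the same point differ in at most $16\epsilon^2m$ positions. For small $\epsilon$, there are thus at most $\exp\{m\,h(16\epsilon^2)\}$ of them, where $h$ is the binary entropy function. There are at least $e^{cm}$ equally likely allocations. Choosing $\epsilon$ and then $c_1$ small proves the claim.

*Step 2: The optimality conditions depend weakly on $\zeta$.* Fix $T$ satisfying (B.1). Multiply the response and all regressors by $W^{1/2}$, keeping the same notation, so the problem is unweighted. Let $P_A$ project onto the intercept and $X_A$.

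A *pattern* consists of a set $A$ of at most $\bar k$ covariates that, together with the intercept, are linearly independent, a sign for each of them, and a sign in $\{-1,0,1\}$ for $b$. For each pattern, the stationarity equations have a unique solution, which is affine in $(y,\zeta)$. Write $r$ for its residual. This candidate solves (2) provided the following functions are nonnegative:

- the coefficients $\gamma_l$ for $l\in A$, and $b$ if its sign is nonzero, each multiplied by its assigned sign;
- $\lambda\pm X_l'r$ for $l\notin A$;
- $\lambda_T\pm(T'r-\zeta)$, if the sign of $b$ is zero.

Write any one of these functions as $n'y+n_1\zeta+n_0$. We show that

$$|n_1|\le C\|n\|/\sqrt m.\tag{B.2}$$

Let $t=(I-P_A)T$, so $\|t\|\ge c\sqrt m$. If the sign of $b$ is zero, only the last two functions involve $\zeta$. For them, $|n_1|=1$ and $n=\pm t$.

If the sign of $b$ is nonzero, the coefficients depend on $(y,\zeta)$ only through $y-\zeta t/\|t\|^2$, which gives (B.2) for them. The residual is

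$$r=(I-P_A-tt'/\|t\|^2)y+\zeta t/\|t\|^2+\text{constant}.$$

For $l\notin A$, put $x=(I-P_A)X_l$. If $x=0$, then $n=0$ and $n_1=0$. Otherwise, let $\vartheta$ be the angle between $x$ and $t$. Then $\|n\|=\|x\|\sin\vartheta$ and $|n_1|\le\|x\|/\|t\|$. But $\|t\|\sin\vartheta$ is the distance from $T$ to the span of the intercept, $X_A$, and $X_l$. This is at least $c\sqrt m$ by (B.1), which proves (B.2).

*Step 3: No condition changes sign.* Across all patterns there are at most $e^{C\ell}$ such functions. Given $T$, the variable $n'y$ is normal with standard deviation at least $c\|n\|$. Hence, except with probability $C\omega e^{C\ell}$, every function with $n\ne0$ satisfies $|n'y+n_0|>\omega\|n\|$. The exceptional probability tends to 0 for small $c_1$. Also $|\zeta|\le\omega m^{1/4}$ with probability tending to 1. By (B.2), every function then has the same sign at $\zeta$ as at 0.

By Theorem 1, with probability tending to 1 the perturbed problem has a solution with $|\mathcal E(\hat z)|\le\bar k$. A solution of minimal support has linearly independent active columns, so it defines a pattern. The candidate for that pattern at $\zeta=0$ therefore solves the ordinary lasso, with the same set $\mathcal E$.

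Lasso fitted values are unique, all solutions are supported on $\mathcal E$, and $T\notin\operatorname{span}(\mathbf 1,X_{\mathcal E})$. Thus the ordinary lasso has a unique treatment coefficient. It differs from the perturbed one by at most $|\zeta|/\|t\|^2\le\omega$. The two refits use the same data and covariates, so they agree. ∎

# Appendix C. Proofs of the Corollaries and Remark 4

By (6), $\hat b-\beta=O_p(\eta+m^{-1/2})$, and $s$ has exact order $m^{-1/2}$ with probability tending to 1. Cauchy-Schwarz gives $\kappa=O_p(1)$ and $B=O_p(\max_j|\tau_j-\beta|)$.

*Proof of Corollary 1.* By (6), $|\mathcal S(\hat z)|\le\bar k$ with probability tending to 1. Write $e=W\hat z-W^{1/2}PW^{1/2}\hat z$, where $P$ projects onto the selected weighted columns and the intercept.

Let $h$ be nonrandom with $|h_j|\le1$, and put $f_j=h_jg_j/\sigma_j$. Recall that $\hat z=\mu+\Sigma^{1/2}g+(\tau-\beta\mathbf 1)\circ\tilde T-(\hat b-\beta)\tilde T$. Since $g$ is independent of $T$,

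$$f'W\hat z=\sum_jh_jw_j+O_p(\sqrt m).$$

The matrix $P$ is one of at most $e^\ell$ fixed projections of rank at most $\bar k+1$. A union bound on chi-square tails gives $\|PW^{1/2}f\|=O_p(\sqrt\ell)$. Therefore

$$f'e=\sum_jh_jw_j+O_p(\sqrt{m\ell}).$$

Also $\operatorname{tr}Q=m-O(\bar k)$. Taking $h=\mathbf 1$ gives $\kappa=O_p(\sqrt{\ell/m})$. Taking $h$ proportional to $\tau-\beta\mathbf 1$, for which $\sum_jh_jw_j=0$, gives $B=O_p(\eta\sqrt{\ell/m})$. Thus $\kappa(\hat b-\beta)+B=o_p(m^{-1/2})$, and (5) completes the proof. ∎

*Proof of Corollary 2.* Here $B$ and $\beta_L-\beta$ are $o_p(m^{-1/2})$. Part (a) is (5) with $\hat b=0$.

For (b), $\kappa$ differs by $o_p(1)$ from the function $1-\psi'e/\operatorname{tr}Q$ evaluated at $\hat z$. Since $Q=M$, (A.2) gives $s_L/s=\|r\|/\|e\|+o_p(1)$. By (6), the joint law of $\hat z$ and $(\hat\beta-\beta)/s$ is approximated by that of $z$ and

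$$Z_2+\kappa\,\frac{\|r\|}{\|e\|}\,Z_1.$$

Given $z$, this is centered normal with variance $V$. Further, (A.2) gives $\psi'(e+\kappa r)=d+o_p(m)$, so $V$ is bounded away from 0 with probability tending to 1. We can therefore divide by $\sqrt V$. With equal weights, $e=Mr$ and $M$ is a projection, so $r'e=\|e\|^2$. ∎

*Proof of Corollary 3.* Write $g_j^\circ=(\varepsilon/\sigma_j)g_j+(1-\varepsilon^2/\sigma_j^2)^{1/2}g_j^\dagger$, where the $g_j^\dagger$ are independent standard normal variables, independent of $(g,T,\zeta)$. Since $e$ and $Q$ are functions of $(g,T,\zeta)$,

$$\hat\kappa-\kappa=O_p\{\|e\|/(\varepsilon\operatorname{tr}Q)\}=O_p(m^{-1/4}).$$

Hence $(\hat\kappa-\kappa)(\hat b-\beta)=o_p(m^{-1/2})$. As $B=o_p(m^{-1/2})$, the coverage statement follows from (5). ∎

*Proof of Remark 4.* The weighted second stage residuals are $\hat e=e-(\hat\beta-\hat b)QT$, so $\|\hat e-e\|=o_p(\sqrt m)$. Schochet's estimator is

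$$\frac1{1-R^2}\left\{\frac{\sum_jT_j\hat e_j^2}{mp\,(mp-kp^*-1)\bar w_1^2}+\frac{\sum_j(1-T_j)\hat e_j^2}{m(1-p)\{m(1-p)-k(1-p^*)-1\}\bar w_0^2}\right\}.$$

Here $\bar w_1$ and $\bar w_0$ are the mean weights in the two groups, $p^*$ is the weighted treatment rate, and $1-R^2=T'QT/\{mp^*(1-p^*)\}$. Randomization gives $\bar w_1,\bar w_0\xrightarrow{p}1$ and $p^*-p\xrightarrow{p}0$. By (7), the display equals $\|e\|^2\{1+o_p(1)\}/\{q(m-k)\operatorname{tr}Q\}$, as claimed. ∎

# References

1. Schochet PZ. A Lasso-OLS hybrid approach to covariate selection and average treatment effect estimation for clustered RCTs using design-based methods. arXiv preprint; May 2020.
2. Freedman DA. A note on screening regression equations. *Am Stat.* 1983.
3. Leeb H, Pötscher BM. Model selection and inference: facts and fiction. *Econometric Theory.* 2005.
4. Alene M, Van Lancker K, Vansteelandt S. On the use of G-computation in small randomized controlled trials with many covariates. arXiv:2609.37630; 2026.
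5. Tibshirani RJ. Degrees of freedom and model search. *Stat Sinica.* 2015.
6. Belloni A, Chernozhukov V, Hansen C. Inference on treatment effects after selection among high-dimensional controls. *Rev Econ Stud.* 2014.
7. Bloniarz A, Liu H, Zhang C-H, Sekhon JS, Yu B. Lasso adjustments of treatment effect estimates in randomized experiments. *PNAS.* 2016.
8. Wager S, Du W, Taylor J, Tibshirani RJ. High-dimensional regression adjustments in randomized experiments. *PNAS.* 2016.
9. Lei L, Ding P. Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika.* 2021.
10. Lu X, Yang F, Wang Y. Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.
11. Edwards D. On model prespecification in confirmatory randomized studies. *Stat Med.* 1999.
12. Rosenbaum PR. Covariance adjustment in randomized experiments and observational studies. *Stat Sci.* 2002.
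13. Zhao S, Witten D, Shojaie A. In defense of the indefensible: a very naive approach to high-dimensional inference. *Stat Sci.* 2021.
14. Lee JD, Sun DL, Sun Y, Taylor JE. Exact post-selection inference, with application to the lasso. *Ann Stat.* 2016.
15. Bellec PC, Zhang C-H. Debiasing convex regularized estimators and interval estimation in linear models. *Ann Stat.* 2023.
16. Celentano M, Montanari A, Wei Y. The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann Stat.* 2023.
17. Tibshirani RJ, Taylor J. Degrees of freedom in lasso problems. *Ann Stat.* 2012.
18. Mikkelsen FR, Hansen NR. Degrees of freedom for piecewise Lipschitz estimators. *Ann Inst Henri Poincaré Probab Stat.* 2018.
19. Knight K, Fu W. Asymptotics for lasso-type estimators. *Ann Stat.* 2000.
20. Breiman L. The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error. *JASA.* 1992.
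21. Ye J. On measuring and correcting the effects of data mining and model selection. *JASA.* 1998.
22. Bellec PC, Zhang C-H. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann Stat.* 2021.
23. Joag-Dev K, Proschan F. Negative association of random variables with applications. *Ann Stat.* 1983.
24. Tian Harris X, Panigrahi S, Markovic J, Bi N, Taylor J. Selective sampling after solving a convex problem. arXiv preprint; 2016.
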